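# The Width of Robust Counterfactual Bounds in School Choice: A Sharp Square-Root Law on Average over Capacity Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

When preferences are partially identified, a school choice counterfactual is a set of stable matchings, and two students with unknown preferences can make this set as wide as the market. We show that, on average over capacity levels, its width is governed by a simple index. Run deferred acceptance on one admissible preference profile, such as the submitted lists. Let $m$ be the largest number of disjoint pairs that could block the result, and let $R$ be the largest number of students whom an admissible stable matching assigns differently. Then $R\ge m/2$. If all capacities are scaled by a common factor uniform on $[1,1+\sigma]$, with $\sigma\le1$, then $\mathbb ER\le 9\sqrt{KN(\mathbb Em+J)/\sigma}$ for $N$ students, $J$ programs and lists of average length at most $K$. Priorities and preference sets are otherwise arbitrary. The same bound holds for a polynomial-time linear relaxation that extends the Baïou–Balinski polytope to set-identified preferences. For $K\ge4$ and $\sigma\le1/20$, the bound is tight up to a universal constant whenever it is below $N$. When $(m+J)/N$ is small, approximating the sharp bounds with an error of smaller order is NP-hard.

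**Keywords:** Matching, School choice, Partial identification, Counterfactuals, Linear programming, Hardness of approximation.

**JEL Classification:** C14, C61, C78, D47.

## 1 Introduction

An authority that considers changing its admission scores or capacities wants to know who would then study where. The answer depends on students' preferences, which capped rank-ordered lists reveal only in part. One response is to estimate a model of strategic reporting (Agarwal and Somaini, 2018). Another combines stability with parametric utilities (Fack, Grenet and He, 2019). Li and Mourifié (2025), henceforth LM, propose a third. They derive a set of admissible preferences for each student and bound a counterfactual over all matchings that are stable for some admissible profile. When the sets come from partial orders, an integer program delivers sharp bounds.

Their analysis leaves two questions open. The first is when the bounds are informative. If most of what matters about preferences is known, is most of the counterfactual known? The second is how well the bounds can be computed in polynomial time. With known preferences, the linear program of Baïou and Balinski (2000) is exact, and LM leave its extension to set-identified preferences as an open problem.

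Existing theory gives grounds for pessimism on both. One additional applicant can transform a matching market (Ashlagi, Kanoria and Leshno, 2017), and a matching with one blocking pair can be disjoint from the unique stable matching (Gonczarowski et al., 2019). Exact optimization over the identified set contains an NP-hard problem (Manlove et al., 2002). Positive results on sensitivity hold the number of programs fixed (Azevedo and Leshno, 2016), draw preferences at random (Kojima and Pathak, 2009), or require strongly correlated priorities (Schwartz and Song, 2021).

This paper answers both questions without such restrictions. We instead average over the overall level of capacity, scaling all capacities by a common factor uniform on $[1,1+\sigma]$. Example 1 shows that some qualification of this kind is necessary.

The first contribution is a two-sided estimate of the identified set. Run deferred acceptance (DA) on an admissible profile whose lists have average length at most $K$. Let $R$ be the radius of the identified set around the result, measured in students. Let $m$ be the largest number of disjoint pairs that could block the result. With $N$ students and $J$ programs,

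$$\tfrac12\,\mathbb Em\;\le\;\mathbb ER\;\le\;9\sqrt{KN(\mathbb Em+J)/\sigma}. \tag{1}$$

As in Cheeger's inequality, a quantity that is hard to compute lies between an easy quantity and its square root. Fix $K$ and $\sigma$, and let $J/N\to0$. Then the expected radius is a vanishing share of the market *if and only if* $\mathbb Em/N\to0$.

The second contribution is a linear relaxation that obeys the same upper bound. Its constraints interpolate between LM's inequalities and the comb inequalities of Baïou and Balinski. It gives valid bounds at every capacity vector, is exact when preferences are known, and can be solved in polynomial time.

The third contribution shows that these results are optimal for $K\ge4$ and $\sigma\le1/20$. The upper bound in (1), capped at $N$, is attained up to a universal constant, with a gender gap in STEM enrollment as the outcome. When $(m+J)/N$ is small, no polynomial-time method approximates the sharp bounds with a worst-case error of smaller order, unless P = NP.

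Section 2 sets up the model and Section 3 defines the index $m$. Section 4 contains the main results. Section 5 treats mistakes, effort responses, the choice of admission weights, and markets that respond gradually to capacity. Section 6 concludes. Proofs are in the appendices.

#### Notation and preliminaries

All preferences and priorities are strict. Inequalities and rounding of vectors are coordinatewise. We use three classical facts about markets with known preferences (Gale and Shapley, 1962; Gale and Sotomayor, 1985; Roth and Sotomayor, 1990).

- **(F1)** A student-optimal stable matching exists, and DA computes it.
- **(F2)** If capacities weakly increase, every student is weakly better off in the student-optimal stable matching.
- **(F3)** All stable matchings match the same students and fill the same number of seats at each program.

## 2 Framework and matching environment

We work in the finite model of LM. There is a set $\Omega$ of $N$ students and a set $\mathcal J$ of $J\ge1$ programs. The outside option is $0$, and $\mathcal J_0=\mathcal J\cup\{0\}$. Student $\omega$ has counterfactual score $S_{\omega j}$ at program $j$. She *outranks* $\omega'$ at $j$ if $S_{\omega j}>S_{\omega'j}$.

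Given integer capacities $q=(q_j)_{j\in\mathcal J}$, a matching is a map $\mu:\Omega\to\mathcal J_0$ with $|\mu^{-1}(j)|\le q_j$ for $j\in\mathcal J$. It is *stable* if two conditions hold for every student. She does not prefer $0$ to her assignment. Every program $j$ that she prefers to her assignment is filled with $q_j$ students who outrank her. We identify $\mu$ with the matrix $d_{\omega j}=\mathbb 1(\mu(\omega)=j)$.

Each student has a nonempty set $\mathcal C_\omega$ of admissible total orders on $\mathcal J_0$. These sets are arbitrary. The *identified set* $\mathcal D(q)$ consists of the matchings that are stable for some profile in $\prod_\omega\mathcal C_\omega$. Write $j\succ^*_\omega l$ if every order in $\mathcal C_\omega$ ranks $j$ above $l$. Say that $\omega$ *may prefer* $j$ to $l$ if some order in $\mathcal C_\omega$ does.

Let $Y$ be the set of students with *unknown preferences*: those whose admissible orders disagree about which programs are acceptable or how the acceptable programs are ranked. A leading case is LM's assumption of undominated strategies (their Proposition 2). A student whose list is shorter than the cap has then listed exactly her acceptable programs, in order. A student whose list is full has ordered the listed options correctly, but unlisted programs may rank anywhere. So $Y$ contains only students with full lists.

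**Assumption 1 (Reference profile).** We are given one order $\succ^0_\omega\in\mathcal C_\omega$ for each student. The number of options that $\succ^0_\omega$ ranks weakly above $0$, averaged over students, is at most $K$.

Under LM's assumptions, the submitted list followed by the unlisted programs is admissible. Thus $K$ can be the average length of the submitted lists, counting the outside option. True preferences may have any number of acceptable programs. We maintain Assumption 1 throughout.

Let $\mu_q$ be the student-optimal stable matching for the reference profile. We call it the *plug-in matching*. For a nonnegative matrix $d$ with unit row sums, put $\delta(d,\mu)=\sum_\omega(1-d_{\omega\mu(\omega)})$. When $d$ is a matching, this counts the students assigned differently by $d$ and $\mu$. The *radius* of the identified set is

$$R(q)=\max_{d\in\mathcal D(q)}\delta(d,\mu_q).$$

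Parameters of interest have the form $\theta(d)=\sum_{\omega,j}\gamma_{\omega j}d_{\omega j}$, normalized so that $|\gamma_{\omega j}-\gamma_{\omega l}|\le1$. An example is the *gender gap*: the number of men minus the number of women in STEM programs. The sharp bounds $\underline\theta(q)$ and $\overline\theta(q)$ are the extremes of $\theta$ over $\mathcal D(q)$. We have

$$|\theta(d)-\theta(\mu_q)|\le\delta(d,\mu_q), \tag{2}$$

with equality when $\gamma_{\omega j}=\mathbb 1(j\ne\mu_q(\omega))$. Hence the widest sharp interval over all parameters has length between $R(q)$ and $2R(q)$.

**Example 1.** Programs $a$ and $b$ have $n+e$ seats each. One group of $n$ students ranks $a\succ b\succ0$, and another group of $n$ ranks $b\succ a\succ0$. Each group outranks the other at its second choice. There are also $r\le n$ students with top scores, about whom nothing is known. Their reference orders put $0$ first. The plug-in matching gives everyone her first choice.

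Suppose $r=2e$. If $e$ of the unknown students want each program, it is stable for the two groups to trade places. So $R=N$, even when $r=2$.

Suppose instead that $r<2e$. Some program then has an empty seat, so the group that ranks it first stays there. At most $r$ members of the other group are displaced, and $R\le2r$. ∎

## 3 Claims against the plug-in matching

Missing information matters only if it could upset the plug-in matching. We measure it as follows, treating empty seats as distinct objects.

**Definition 1 (Claims).** Let $\mu$ be a matching, and suppose $\omega$ may prefer $j$ to $\mu(\omega)$. The following sets are *claims* against $\mu$, with claimant $\omega$ and target $j$:

1. $\{\omega\}$, if $j=0$;
2. $\{\omega,s\}$, if $j\in\mathcal J$ and $s$ is an empty seat of $j$;
3. $\{\omega,\omega'\}$, if $\mu(\omega')=j\in\mathcal J$ and $\omega$ outranks $\omega'$ at $j$.

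The *index* $m(q)$ is the largest number of pairwise disjoint claims against $\mu_q$. A *cover* for $\mu$ is a set of students and empty seats that meets every claim against $\mu$.

The index requires one run of DA and one maximum matching in a graph, with singleton claims represented by pendant edges. It is therefore computable in polynomial time from the relations $\succ^*_\omega$ (Edmonds, 1965). Since $\mu_q$ is stable for the reference profile, every claimant belongs to $Y$, and so $m(q)\le|Y|$. The union of a largest disjoint family of claims is a cover for $\mu_q$ of size at most $2m(q)$.

**Proposition 1.** *For every $q$, $R(q)\ge m(q)/2$.*

**Example 1 (continued).** Each unknown student can claim the seat of a different student, so $m=r$ whatever the capacities. The index gives the right order for $R$ when $r<2e$. It fails at the tipping point $r=2e$. ∎

## 4 Width of the identified set

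### 4.1 A linear relaxation for set-identified preferences

For a nonnegative matrix $d$ with unit row sums, define

$$w_{\omega j}=\sum_{l:\ j\succ^*_\omega l}d_{\omega l},\qquad u_{\omega j}=1-d_{\omega j}-w_{\omega j}.$$

Thus $w_{\omega j}$ is the weight on options known to be worse than $j$, and $u_{\omega j}$ is the weight on options that $\omega$ may prefer to $j$. For $T\subseteq\Omega$, let $H_j(T)$ be the set of students outside $T$ who outrank at least one member of $T$ at $j$.

**Definition 2.** The polytope $\mathcal P(q)$ consists of the nonnegative matrices $d$ with unit row sums such that $w_{\omega0}=0$ for all $\omega$, $\sum_\omega d_{\omega j}\le q_j$ for all $j\in\mathcal J$, and

$$\sum_{\omega\in H_j(T)}d_{\omega j}\ \ge\ \frac{q_j}{|T|}\sum_{\omega\in T}w_{\omega j}\qquad\text{for all } j\in\mathcal J \text{ and } T\subseteq\Omega \text{ with } 1\le|T|\le q_j. \tag{3}$$

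In words, if some fraction of $T$ does worse than $j$, then at least that fraction of the seats of $j$ goes to $H_j(T)$. For $|T|=1$, (3) is the inequality in LM's Theorem 1. For $|T|=q_j$ and known preferences, it is a comb inequality of Baïou and Balinski (2000). Our argument also uses the intermediate sizes.

**Proposition 2.**

1. *$\mathcal D(q)\subseteq\mathcal P(q)$.*
2. *If each $\mathcal C_\omega$ consists of all total orders compatible with a partial order, the integer points of $\mathcal P(q)$ are exactly $\mathcal D(q)$.*
3. *If each $\mathcal C_\omega$ is a singleton, $\mathcal P(q)$ is the convex hull of $\mathcal D(q)$.*
4. *Given the relations $\succ^*_\omega$, a linear function can be optimized over $\mathcal P(q)$ in polynomial time.*

Let $R^{LP}(q)=\max_{d\in\mathcal P(q)}\delta(d,\mu_q)$, so that $R^{LP}\ge R$. Optimizing $\theta$ over $\mathcal P(q)$ gives valid outer bounds. By (2), each differs from the corresponding sharp bound by at most $R^{LP}(q)$.

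*Remark 1.* The inequalities with $|T|=1$ do not suffice on their own. Take one program with $2\le q\le N$ seats that everyone is known to want. Give the $i$th best student weight $(1-1/q)^{i-1}$ there. This satisfies those inequalities and the capacity constraint, yet it lies at distance at least $q/4$ from the unique stable matching.

### 4.2 Bounds at a given capacity vector

The key step is an approximate version of (F2). It holds across different preference profiles and for fractional matchings.

**Lemma 1 (Comparison across capacities).** *Let $d\in\mathcal P(q)$ and $\lambda>0$. Let $\mu$ be any matching with capacities $q'$, and let $X$ be a cover for $\mu$.*

1. *If $(1+\lambda)q'_j\le q_j+1$ for all $j$, then $\sum_{\omega\notin X}w_{\omega\mu(\omega)}\le(|X|+J)/\lambda$.*
2. *If $(1+\lambda)q_j\le q'_j+1$ for all $j$, then $\sum_{\omega\notin X}u_{\omega\mu(\omega)}\le(|X|+J)/\lambda$.*

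To see the idea of part 1, note that each program has a fraction $\lambda$ more seats than under $\mu$. Pushing out $W$ students therefore takes about $(1+\lambda)W$ newcomers. A newcomer outside $X$ was herself pushed out of somewhere better. So $(1+\lambda)W\le W+|X|$, up to rounding, however long the rejection chains are.

**Theorem 1.** *Let $\lambda>0$, and let capacity vectors $q^-,q,q^+$ satisfy $(1+\lambda)q^-_j\le q_j+1$ and $(1+\lambda)q_j\le q^+_j+1$ for all $j$. Then*

$$R^{LP}(q)\ \le\ \delta(\mu_{q^-},\mu_{q^+})+2\Big(1+\frac1\lambda\Big)\big(m(q^-)+m(q^+)\big)+\frac{2J}{\lambda}. \tag{4}$$

Two runs of DA thus control every admissible profile at once. The first term of (4) detects whether the plug-in matching is close to a tipping point.

### 4.3 The square-root law

By (F2), a student's plug-in assignment only improves as capacities grow, so it cannot change often. Tipping points are therefore rare along a path of increasing capacities.

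Fix base capacities $q$ and $\sigma\in(0,1]$. Let $q(t)=\lfloor tq\rfloor$, with $t$ uniform on $[1,1+\sigma]$. We write $\mathbb ER$ for $\mathbb E[R(q(t))]$, and similarly for other quantities.

**Theorem 2.** *Under Assumption 1, for all scores, preference sets and base capacities,*

$$\tfrac12\,\mathbb Em\ \le\ \mathbb ER\ \le\ \mathbb ER^{LP}\ \le\ 9\sqrt{\frac{KN(\mathbb Em+J)}{\sigma}}.$$

The maximum over preferences is inside the expectation. The least favorable profile, stable matching and parameter may all depend on $t$.

**Corollary 1.**

1. *If $|Y|+J\le\varepsilon N$, then $\mathbb ER^{LP}\le9N\sqrt{K\varepsilon/\sigma}$.*
2. *Along any sequence of markets with $K$ and $\sigma$ fixed and $J/N\to0$, the following are equivalent: $\mathbb Em/N\to0$; $\mathbb ER/N\to0$; $\mathbb ER^{LP}/N\to0$.*

Part 2 characterizes when all counterfactual parameters are approximately point identified, on average over $t$. It also says that whenever they are, the linear program detects it.

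*Remark 2.* The term $J$ reflects the rounding of capacities and cannot be dropped. Take disjoint copies of Example 1 with $n=1$ and $e=r=0$. For $t<2$ the capacities do not change, $m=0$, and $R=N=J$.

### 4.4 Optimality of the rate

One might hope that the square root is an artifact of the proof, or that a better algorithm would avoid it. The next result rules out both.

**Theorem 3.** *Fix an integer $K\ge4$ and rationals $\sigma\in(0,1/20]$ and $\varepsilon\in(0,1/2]$. Let $c=5\cdot10^{-5}$. Given a Boolean formula in conjunctive normal form with three distinct variables per clause, one can construct in polynomial time a market, base capacities and a gender gap $\theta$ with the following properties. Lists are capped at $K$ entries, including the outside option. The sets $\mathcal C_\omega$ are those implied by undominated strategies, the reference orders are the submitted lists, and $|Y|+J\le\varepsilon N$. Moreover:*

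1. *If the formula is satisfiable, then $\mathbb ER$ and $\mathbb E[\overline\theta-\underline\theta]$ are both at least $cN\min\{1,\sqrt{K\varepsilon/\sigma}\}$.*
2. *If no truth assignment satisfies more than $9/10$ of the clauses, then $\mathbb ER\le2\varepsilon N$.*

Part 1, applied to any satisfiable formula, shows that the upper bound in Theorem 2 has the right dependence on $K$, $\sigma$ and $\mathbb Em+J$ simultaneously. Håstad (2001) proves that distinguishing the two kinds of formula is NP-hard. This gives the following.

**Corollary 2.** *Fix $K$ and $\sigma$ as in Theorem 3, and fix a sufficiently small rational $\varepsilon>0$. Consider markets that satisfy Assumption 1 and $|Y|+J\le\varepsilon N$. The linear program estimates each sharp bound with expected error at most $9N\sqrt{K\varepsilon/\sigma}$. Unless P = NP, no deterministic polynomial-time algorithm estimates each sharp bound on the gender gap with expected error at most $(c/8)N\sqrt{K\varepsilon/\sigma}$ in all such markets.*

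### 4.5 Comparing to existing approaches

The closest sensitivity result is that of Azevedo and Leshno (2016). With a continuum of students, a fixed set of programs and a regularity condition, they obtain uniqueness and continuity of the stable matching for almost all capacities. We borrow their idea of treating capacities as generic. Theorem 2 gives an optimal rate, uniformly over finite markets and over all admissible profiles, and it perturbs only one scalar.

Lemma 1 descends from the classical counting argument behind (F2) and (F3). Slack in capacity is also used by Kannan et al. (2015) to construct an approximately stable matching that is insensitive to individual reports. Our bounds concern all stable matchings for all admissible preferences.

With partial orders, $\mathcal D(q)$ is the set of weakly stable matchings, and $m(q)=0$ says that $\mu_q$ is super-stable (Irving, 1994). Rastegari et al. (2014) study whether all refinements of partial preferences yield exactly the same optimal matching. Theorem 2 is an approximate counterpart of these exact notions. Linear relaxations of weak stability have been used to approximate the size of a matching (Lam and Plaxton, 2019). Our guarantee covers every linear parameter, including the composition of programs.

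## 5 Additional results

### 5.1 Mistakes and effort responses

Students make mistakes (Artemov, Che and He, 2023), so the counterfactual matching may not be exactly stable. LM also point out that a reform may change effort, and hence scores. Both can be bounded without being modeled.

Suppose each score is known only to lie in an interval $[\underline S_{\omega j},\overline S_{\omega j}]$ that contains the value used for the plug-in matching. Define $\tilde m(q)$ as in Definition 1, reading "$\omega$ outranks $\omega'$" as $\overline S_{\omega j}>\underline S_{\omega'j}$. Consider the matchings in which the stability conditions fail for at most $r$ students, for some admissible preferences and some scores in the intervals. Let $\tilde R(q)$ be their largest distance from $\mu_q$.

**Proposition 3.** *$\mathbb E\tilde R\le9\sqrt{KN(\mathbb E\tilde m+r+J)/\sigma}$.*

With known preferences and scores, $\tilde m=0$. So if $r+J$ is small relative to $\sigma N/K$, then at most capacity levels every almost stable matching is close to the DA outcome.

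### 5.2 Choosing admission weights

Let $\Pi$ be a finite menu of scoring rules, and suppose the authority wants $\theta$ to be small. At capacities $q(t)$, let $\hat\pi(t)$ be a rule with the smallest linear programming upper bound. Subscripts indicate the rule in use.

**Corollary 3.** *For every fixed $\pi\in\Pi$,*

$$\mathbb E\big[\overline\theta_{\hat\pi(t)}-\underline\theta_\pi\big]\le18\sqrt{KN(\mathbb Em_\pi+J)/\sigma}.$$

This compares the worst case of the selected rule with the best case of any fixed competitor. The bound involves only the competitor's index and does not grow with the menu.

### 5.3 Markets that respond gradually to capacity

The square root comes from tipping. If no program is near a tipping point, the radius is nearly linear in $|Y|$, with no averaging.

The *cutoff* of a full program is the lowest score among its students, or $+\infty$ if it has no seats. A program with an empty seat has cutoff $-\infty$. Let $c^-(\lambda)$ and $c^+(\lambda)$ be the cutoffs of the plug-in matchings at capacities $\lfloor q/(1+\lambda)\rfloor$ and $\lceil(1+\lambda)q\rceil$.

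**Proposition 4.** *Let $q_j\ge1$ for all $j$. Suppose that, for every $j$ and every $\lambda\in(0,1]$, at most $\Lambda(\lambda q_j+1)$ students $\omega\notin Y$ both weakly prefer $j$ to $\mu_q(\omega)$ and have $c^+_j(\lambda)\le S_{\omega j}<c^-_j(\lambda)$. Then*

$$R(q)\le\big(4+6\Lambda\lceil\log_2\max_jq_j\rceil\big)|Y|+2\Lambda J.$$

The hypothesis involves only plug-in matchings, so it can be checked from the data.

## 6 Conclusion

At a particular capacity vector, very little ignorance about preferences can destroy all predictive power. With short submitted lists and many students per program, this cannot happen at most capacity levels. The expected radius of the identified set lies between the number of disjoint claims and its square root, suitably scaled. A linear program obeys the same upper bound, and its worst-case error has the best order available in polynomial time unless P = NP.

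The results have two limits. Theorem 2 is a worst-case rate, and it is not numerically informative for LM's Chilean data if $m$ is bounded only by the roughly 18% of applicants with full lists. The relaxation remains valid there, but we have not computed it. Also, the markets in Theorem 3 use program-specific priorities. We do not know whether the same hardness holds when all scores are weighted averages of a few examinations.

## Appendix A Proofs of Results in Section 3

### A.1 Proof of Proposition 1

Take $m(q)$ disjoint claims against $\mu=\mu_q$, and fix a claimant and a target for each. The claimants are distinct. Give each an admissible order that ranks her target above her assignment, and give all other students their reference orders. Let $\nu$ be stable for this profile, and let $Z=\{\omega:\nu(\omega)\ne\mu(\omega)\}$.

At most $|Z|$ of the claims meet $Z$. Consider a claim that does not. By the stability of $\nu$, it cannot be of type 1 or 3. It therefore contains an empty seat of some program $j$, and $j$ is full under $\nu$. The number of members of $Z$ whom $\nu$ assigns to $j$ is then at least the number of empty seats of $j$ under $\mu$. Summing over such programs, at most $|Z|$ claims avoid $Z$. Hence $m(q)\le2|Z|\le2R(q)$. ∎

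## Appendix B Proofs of Results in Section 4

### B.1 Proof of Proposition 2

*Part 1.* Let $d\in\mathcal D(q)$. Only (3) needs checking. Put $k=\sum_{\omega\in T}w_{\omega j}$, and suppose $k\ge1$. Some member of $T$ prefers $j$ to her assignment, so $j$ has $q_j$ students who outrank her. At most $|T|-k$ of them belong to $T$, and the rest belong to $H_j(T)$. This gives (3), because

$$q_j-|T|+k-\frac{q_jk}{|T|}=(q_j-|T|)\Big(1-\frac{k}{|T|}\Big)\ge0.$$

*Part 2.* LM's Theorem 2 states that, for such preference sets, a matching belongs to $\mathcal D(q)$ if and only if it satisfies their inequalities. For $j\in\mathcal J$ these are (3) with $|T|=1$. For $j=0$ they follow from $w_{\omega0}=0$.

*Part 3.* Let $\hat q_j$ be the smaller of $q_j$ and the number of students who find $j$ acceptable. Replacing $q$ by $\hat q$ does not change the stable matchings. The theorem of Baïou and Balinski (2000; see also Sethuraman, Teo and Qian, 2006) describes their convex hull. It consists of the fractional matchings, supported on acceptable pairs and respecting $\hat q$, such that

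$$\sum_{\omega\in T\cup H_j(T)}d_{\omega j}+\sum_{\omega\in T}u_{\omega j}\ge\hat q_j$$

for every $j$ and every set $T$ of $\hat q_j$ students who find $j$ acceptable. This inequality is equivalent to $\sum_{H_j(T)}d_{\omega j}\ge\sum_Tw_{\omega j}$, which (3) implies. Every $d\in\mathcal P(q)$ is supported on acceptable pairs, and so it respects $\hat q$. Thus $\mathcal P(q)$ lies in the convex hull. Part 1 gives the reverse inclusion.

*Part 4.* By the equivalence of optimization and separation (Grötschel, Lovász and Schrijver, 1988), it suffices to find a violated inequality (3) in polynomial time. Fix $j$, the size $k$ of $T$, and its lowest-scoring member $\omega^*$. Let $V$ consist of $\omega^*$ and the students who outrank her at $j$. Then (3) reads

$$\sum_{\omega\in V}d_{\omega j}\ge\sum_{\omega\in T}\Big(d_{\omega j}+\frac{q_j}{k}w_{\omega j}\Big).$$

The right side is maximized by the $k-1$ members of $V\setminus\{\omega^*\}$ with the largest summands. There are at most $JN^2$ triples $(j,k,\omega^*)$ to check. ∎

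### B.2 Proof of Lemma 1

For $j\in\mathcal J$, let $T_j=\mu^{-1}(j)\setminus X$.

*Part 1.* Put $W_j=\sum_{\omega\in T_j}w_{\omega j}$ and $W=\sum_{\omega\notin X}w_{\omega\mu(\omega)}$. Since $w_{\omega0}=0$, we have $W=\sum_{j\in\mathcal J}W_j$.

If $T_j$ is nonempty, then $(1+\lambda)|T_j|\le q_j+1$ implies $|T_j|\le q_j$. By (3) and $W_j\le|T_j|$,

$$\sum_{\omega\in H_j(T_j)}d_{\omega j}\ \ge\ \frac{q_j}{|T_j|}W_j\ \ge\ (1+\lambda)W_j-1. \tag{5}$$

The outer inequality also holds when $T_j$ is empty.

Let $\omega\in H_j(T_j)\setminus X$. Then $\mu(\omega)\ne j$, and $\omega$ outranks some $\omega'\in T_j$. Neither student is in $X$, so $\{\omega,\omega'\}$ is not a claim. Hence $\mu(\omega)\succ^*_\omega j$.

Now sum (5) over $j$. By the previous paragraph, a student $\omega\notin X$ contributes at most $w_{\omega\mu(\omega)}$ to the left side. A student in $X$ contributes at most $1$. So $W+|X|\ge(1+\lambda)W-J$, as required.

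*Part 2.* Let $G_j$ be the set of students $\omega\notin X$ who may prefer $j$ to $\mu(\omega)$. Since $X$ is a cover, $G_0$ is empty. Put

$$U_j=\sum_{\omega\in G_j}d_{\omega j},\qquad V_j=\sum_{\omega\in T_j}u_{\omega j},\qquad U=\sum_{\omega\notin X}u_{\omega\mu(\omega)}.$$

Then $\sum_{j\in\mathcal J}U_j=U$ and $\sum_{j\in\mathcal J}V_j\le U$. Let $x_j$ count the elements of $X$ that are students of $j$ or empty seats of $j$ under $\mu$. It suffices to show that

$$V_j\ge(1+\lambda)U_j-x_j-1, \tag{6}$$

since summing gives $U\ge(1+\lambda)U-|X|-J$.

Inequality (6) is trivial if $U_j=0$, so assume $0<U_j\le q_j$. Then $G_j$ is nonempty, and so every empty seat of $j$ belongs to $X$. Therefore

$$|T_j|=q'_j-x_j\ge(1+\lambda)q_j-x_j-1. \tag{7}$$

No member of $G_j$ belongs to $T_j$. None outranks a member of $T_j$ at $j$, since that would be a claim avoiding $X$. For every $T\subseteq T_j$ with $|T|\le q_j$, inequality (3) and the capacity constraint therefore give

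$$\sum_{\omega\in T}u_{\omega j}=|T|-\sum_{\omega\in T}(d_{\omega j}+w_{\omega j})\ \ge\ |T|-\sum_{\omega\in T\cup H_j(T)}d_{\omega j}\ \ge\ |T|-q_j+U_j. \tag{8}$$

Consider two cases.

- Suppose $|T_j|\le q_j$. Taking $T=T_j$ in (8) and using (7) gives $V_j\ge U_j+\lambda q_j-x_j-1$. Since $U_j\le q_j$, this implies (6).
- Suppose $|T_j|>q_j$. Averaging (8) over the subsets of $T_j$ of size $q_j$ gives $V_j\ge|T_j|U_j/q_j$. By (7) and $U_j\le q_j$, this implies (6). ∎

### B.3 Proof of Theorem 1

The hypotheses imply $q^-\le q\le q^+$. By (F2), a student with the same assignment under $\mu_{q^-}$ and $\mu_{q^+}$ has that assignment under $\mu_q$ as well.

Choose covers $X^\pm$ for $\mu_{q^\pm}$ with $|X^\pm|\le2m(q^\pm)$, and let $d\in\mathcal P(q)$. Set aside the students in $X^-\cup X^+$ and those on whom $\mu_{q^-}$ and $\mu_{q^+}$ differ. Each contributes at most $1$ to $\delta(d,\mu_q)$. Every other student contributes

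$$1-d_{\omega\mu_q(\omega)}=w_{\omega\mu_{q^-}(\omega)}+u_{\omega\mu_{q^+}(\omega)}.$$

By Lemma 1, these contributions sum to at most $(|X^-|+|X^+|+2J)/\lambda$. This proves (4). ∎

### B.4 Proof of Theorem 2 and Corollary 1

The first two inequalities follow from Propositions 1 and 2. For the third, fix $h\in(0,\sigma/2]$ and put $\lambda=h/2$. For every $s\in[1,2]$,

$$(1+\lambda)q_j(s)\le(s+h)q_j\le q_j(s+h)+1.$$

So Theorem 1 applies with $q^\pm=q(t\pm h)$ whenever $t\in[1+h,1+\sigma-h]$. Since $h\le1/2$, it gives

$$R^{LP}(q(t))\le\Delta(t)+\frac5h\big[m(q(t-h))+m(q(t+h))\big]+\frac{4J}h,$$

where $\Delta(t)=\delta(\mu_{q(t-h)},\mu_{q(t+h)})$.

Suppose $\succ^0_\omega$ ranks $k_\omega$ options weakly above $0$. By (F2), the assignment $\mu_{q(s)}(\omega)$ changes at no more than $k_\omega-1$ values of $s$. Student $\omega$ is counted in $\Delta(t)$ only if $t$ is within $h$ of one of them. Hence $\int\Delta(t)\,dt\le2h(K-1)N$. On the two end intervals, of total length $2h$, use $R^{LP}\le N$. Altogether,

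$$\mathbb ER^{LP}\le\frac{2hKN}\sigma+\frac{10(\mathbb Em+J)}h.$$

This also holds for $h>\sigma/2$, because the first term then exceeds $N$. Taking $h=\sqrt{5\sigma(\mathbb Em+J)/(KN)}$ gives the constant $4\sqrt5<9$.

Corollary 1 follows from the theorem and $m\le|Y|$. ∎

### B.5 Proof of Theorem 3

The market consists of *rings*, which tip at staggered capacity levels, and *triggers*. A trigger lets the students with full lists push one ring over its tipping point if the formula is satisfiable, but not if it is far from satisfiable. Below, the length of a list counts programs only.

#### Rings

Put $n=K-2$ and $\rho=2K$, and let $z_1>\dots>z_n>0$ be integers. A ring with thresholds $z_1,\dots,z_n$ has $\rho$ programs and $\rho$ cohorts, both indexed modulo $\rho$. Cohort $i$ has $z_1$ students. Each lists programs $i,i+1,\dots,i+\ell-1$ in that order, for some length $\ell\in\{1,\dots,n\}$. Exactly $z_k$ members of each cohort have length at least $k$.

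A program ranks the students who list it by its position on their lists, with later positions first. Within a position, shorter lists come first. Remaining ties are broken arbitrarily.

**Lemma 2.** *Suppose every program of the ring has $p>z_n$ seats, where $p$ is not a threshold. Let $k$ be the number of thresholds above $p$. Then the ring has a unique stable matching, and in it every student of length greater than $k$ gets her $(k+1)$st choice.*

*Proof.* If $k=0$, giving everyone her first choice is stable and leaves an empty seat at every program. By (F3), every stable matching leaves such seats, and so it gives everyone her first choice.

Let $k\ge1$, so that $z_{k+1}<p<z_k$. Assign each student of length greater than $k$ to her $(k+1)$st choice. Fill the remaining $p-z_{k+1}$ seats of each program with the best students of length $k$ who list it in position $k$. Leave all others unmatched. The priority rule makes this matching stable. In every cohort, some students of length $k$ are matched and some are not.

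By (F3), any stable matching has the same matched students. Each program is therefore filled with students who outrank an unmatched student of length $k$ listing it in position $k$. Such students either have length $k$ and list it in position $k$, or list it in a later position. So the matched students of length $k$ get their $k$th choice, and no longer list gets one of its first $k$ choices.

Each program now holds a student who lists it in position $k$. She is outranked by everyone who lists it in position $k+1$. Stability therefore gives every student of length greater than $k$ her $(k+1)$st choice. ∎

#### The market

Let the formula have $M$ clauses, and let variable $x$ occur in $a_x\ge1$ of them. Thus $\sum_xa_x=3M$. For a multiple $g$ of $M$, chosen below, put

$$B=\Big\lceil124\sqrt{\tfrac{\sigma}{K\varepsilon}}\Big\rceil,\qquad L=B(n-1),\qquad A=g\lfloor L/\sigma\rfloor,\qquad Q=\frac{20\rho g}{M}.$$

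Then $A\ge20Lg$ and $Lg/2\le\sigma A\le Lg$.

There are $B$ rings. Every ring program has base capacity $A$, and ring $b\in\{1,\dots,B\}$ has thresholds

$$z_{b,k}=A+g\big(B(n-1-k)+b-1\big),\qquad k=1,\dots,n.$$

Across all rings, the thresholds with $k\le n-1$ take each of the values $A,A+g,\dots,A+(L-1)g$ exactly once. Also,

$$0.95A\le z_{b,n}\le A-g,\qquad A\le z_{b,1}\le1.05A,\qquad z_{b,1}-z_{b,n}=Lg\le0.05A.$$

Each ring has its own trigger. A trigger has one program for each literal, one for each clause, and a hub. The *residents* of a program are the students who list it first. Each lists at most two programs, as follows.

| Program | Base capacity | Residents | Their second choice | Ranked above the residents |
|---|---|---|---|---|
| Literal $x$ or $\neg x$ | $10a_xQ$ | $2Q$ for each clause in which variable $x$ occurs | That clause if it contains the literal; otherwise none | Free students of $x$ |
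| Clause | $Q$ | $Q$ | The hub | Literal residents |
| Hub | $19\rho g$ | $\rho g$ | A program of the ring, $g$ residents for each | Clause residents |

At ring programs, hub residents outrank ring students. All students described so far list at most $K-2$ programs, so their preferences are known.

Each variable $x$ has $16a_xQ$ *free students*, shared by all triggers. They have the highest scores at the $2B$ literal programs of $x$. At all other ring and trigger programs, they rank below everyone who lists the program. All free students submit the same full list of $K-1$ reserve programs. Each reserve program has base capacity $48MQ$, and nobody else lists it. Thus $Y$ is the set of free students, and $|Y|=48MQ=960\rho g$.

The STEM programs are the even-numbered ring programs. Members of even-numbered cohorts are women, and all other students are men.

#### Size of the market

The number of programs $J$ does not depend on $g$. Let $g$ be the smallest multiple of $M$ that is at least $\max\{J,4/\varepsilon\}$. The construction then takes polynomial time. Since $n-1\ge K/4$,

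$$N\ge B\rho A\ge\frac{B^2K\rho g}{8\sigma}\ge\frac{1922\rho g}\varepsilon. \tag{9}$$

Hence $|Y|+J\le961\rho g\le\varepsilon N$. Each trigger has $13MQ+\rho g=261\rho g$ residents. Using $g\le A/20$,

$$N\le960\rho g+B(261\rho g+1.05\rho A)\le63B\rho A. \tag{10}$$

Call $t$ *exceptional* if $g$ divides $p=\lfloor tA\rfloor$. Since $A\le p\le A+Lg$, this has probability at most $(L+1)/(\sigma A)\le4/g\le\varepsilon$. For the rest of the proof, fix a $t$ that is not exceptional.

Consider a matching in $\mathcal D(q(t))$ that places exactly $y\in\{0,g\}$ hub residents at each program of some ring. Hub residents outrank ring students there, and free students do not. So the restriction to the ring's students is stable for the ring with $p-y$ seats per program. All thresholds are multiples of $g$, while $p-y$ is not, and $p-y>A-g$. Lemma 2 therefore determines this restriction.

In the plug-in matching, free students attend a reserve program. It follows in turn that literal, clause and hub residents get their first choices. So $y=0$ in every ring.

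#### Part 1: satisfiable formulas

Exactly one multiple of $g$ lies strictly between $p-g$ and $p$. It lies in $[A,A+(L-1)g]$, so it is a threshold of some ring $b$. Fix a satisfying assignment. Let each free student of $x$ rank first the program of the true literal of $x$ in trigger $b$, followed by her submitted list. This is admissible. Let $\nu$ be stable for the resulting profile. Since $t\le1.05$, three things happen in trigger $b$.

- Each true literal program has at most $10.5a_xQ$ seats and is the first choice of $16a_xQ$ free students. It admits none of its residents.
- Each clause program has at most $1.05Q$ seats and is the best remaining option of at least $2Q$ literal residents. It admits none of its residents.
- The hub has at most $19.95\rho g$ seats and is the best remaining option of all $20\rho g$ clause residents. It admits none of its residents.

So $y=g$ in ring $b$. No free student attends another trigger, so $y=0$ in every other ring. By Lemma 2, the other rings are assigned as in the plug-in matching, while every student of length $n$ in ring $b$ moves one place down her list.

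There are at least $0.95\rho A$ such students. By parity, either all the men among them enter STEM and all the women leave, or the reverse happens. The only other students who can affect $\theta$ are the remaining members of ring $b$ and its hub residents. They number at most $0.1\rho A$. Hence $|\theta(\nu)-\theta(\mu_{q(t)})|\ge0.8\rho A$.

Both $R$ and $\overline\theta-\underline\theta$ are at least this large, and $t$ is not exceptional with probability at least $1/2$. By (10) and $B\le125\max\{1,\sqrt{\sigma/(K\varepsilon)}\}$, both expectations are at least

$$0.4\rho A\ \ge\ \frac{0.4N}{63B}\ \ge\ cN\min\{1,\sqrt{K\varepsilon/\sigma}\}.$$

#### Part 2: formulas that are far from satisfiable

Let $\nu\in\mathcal D(q(t))$. Call a literal program *overrun* if one of its residents is not assigned to it. An overrun program of variable $x$ holds at least $10a_xQ$ students who outrank that resident. Fewer than $2a_xQ$ of them are residents, so it holds more than half of the free students of $x$. Hence at most one of the $2B$ literal programs of $x$ is overrun. In total, at most $6MQ$ literal residents move.

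If a clause program loses a resident, it is filled with its own residents and literal residents. It therefore loses no more residents than it admits literal residents. So at most $6MQ$ clause residents move.

Within a trigger, the overrun literals extend to a truth assignment. A clause program loses residents only if this assignment satisfies the clause. So at most $0.9MQ=18\rho g$ clause residents attend the hub. The hub has at least $19\rho g$ seats, so all its residents stay. Thus $y=0$ in every ring, and no ring student moves.

Adding the free students, $\delta(\nu,\mu_{q(t)})\le60MQ=1200\rho g$, which is at most $\varepsilon N$ by (9). Exceptional values of $t$ contribute at most $\varepsilon N$ to the expectation. Hence $\mathbb ER\le2\varepsilon N$. ∎

### B.6 Proof of Corollary 2

The guarantee for the linear program follows from Corollary 1 and (2).

Put $D=N\sqrt{K\varepsilon/\sigma}$, and take $\varepsilon$ small enough that $K\varepsilon\le\sigma$ and $4\varepsilon N<cD/2$. In the markets of Theorem 3, $q(t)$ takes polynomially many values, on intervals with rational endpoints. Given an algorithm as in the statement, we can therefore compute the expectation of its estimate of $\overline\theta-\underline\theta$ in polynomial time. The result is within $cD/4$ of $\mathbb E[\overline\theta-\underline\theta]$.

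For a satisfiable formula, the result is at least $3cD/4$. If at most $9/10$ of the clauses can be satisfied, it is at most $4\varepsilon N+cD/4<3cD/4$. Håstad's theorem then implies P = NP. ∎

## Appendix C Proofs of Results in Section 5

### C.1 Proof of Proposition 3

Fix $q$ and a matching $\nu$ counted in $\tilde R(q)$, together with its preferences, its scores and its at most $r$ mistaken students. Modify the market by using those scores and allowing every order for the mistaken students. If each mistaken student ranks her own assignment first, $\nu$ is stable. So $\nu$ belongs to $\mathcal P(q)$ in the modified market.

Keep the original plug-in matchings $\mu_{q^\pm}$. Every claim against them in the modified market either contains a mistaken student or is a claim in the sense that defines $\tilde m$. They therefore have covers of size at most $2\tilde m(q^\pm)+r$. Lemma 1 does not require $\mu$ to be stable. The proof of Theorem 1 thus gives (4), with $\tilde R$ in place of $R^{LP}$ and $\tilde m+r$ in place of $m$. The averaging in Appendix B.4 is unchanged. ∎

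### C.2 Proof of Corollary 3

Let $\overline\theta^{LP}_\pi$ be the linear programming upper bound under rule $\pi$. For each $t$, the choice of $\hat\pi(t)$ and (2) give

$$\overline\theta_{\hat\pi(t)}\le\overline\theta^{LP}_{\hat\pi(t)}\le\overline\theta^{LP}_\pi\le\underline\theta_\pi+2R^{LP}_\pi.$$

Take expectations and apply Theorem 2 to $\pi$. ∎

### C.3 Proof of Proposition 4

In a stable matching, each student gets her best option among $0$ and the programs whose cutoffs she meets. Let $\nu\in\mathcal D(q)$ have cutoffs $c^\nu$. For $F\subseteq\mathcal J$, write $q_F=\sum_{j\in F}q_j$.

Let $F=\{j:c^\nu_j>c^-_j(\lambda)\}$. These programs are full under $\nu$. Take $\omega\notin Y$ with $\nu(\omega)\in F$. She meets the cutoff of $\nu(\omega)$ at $c^-(\lambda)$. Her plug-in assignment at the lower capacities is therefore either $\nu(\omega)$ or a better program whose cutoff she fails under $\nu$. In both cases it belongs to $F$. Hence $q_F\le|Y|+q_F/(1+\lambda)$, and so $q_F\le2|Y|/\lambda$.

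Exchanging the roles of the two matchings shows that $F'=\{j:c^\nu_j<c^+_j(\lambda)\}$ satisfies $(1+\lambda)q_{F'}\le|Y|+q_{F'}$. Thus $E(\lambda)=F\cup F'$ has total capacity at most $3|Y|/\lambda$. For $\nu=\mu_q$, all three matchings are stable for the same profile, so the argument applies with $Y$ empty. Hence the cutoffs of $\mu_q$ lie between $c^+(\lambda)$ and $c^-(\lambda)$.

Charge each student $\omega\notin Y$ with $\nu(\omega)\ne\mu_q(\omega)$ to the better of her two assignments, say $j$. She meets the cutoff of $j$ in exactly one of the two matchings. All students charged to $j$ attend it in the matching where its cutoff is lower, so there are at most $q_j$ of them. If $j\notin E(\lambda)$, their scores lie in $[c^+_j(\lambda),c^-_j(\lambda))$, so there are at most $\Lambda(\lambda q_j+1)$ of them.

Put $I=\lceil\log_2\max_jq_j\rceil$. The programs in $E(1)$ receive at most $3|Y|$ charges. For any other program $j$, let $i\le I$ be the largest index with $j\notin E(2^{-i})$.

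- If $i=I$, the program receives at most $2\Lambda$ charges.
- If $i<I$, it belongs to $E(2^{-i-1})$. The terms $\Lambda2^{-i}q_j$ over all programs with this index sum to at most $6\Lambda|Y|$, and each such program contributes at most $\Lambda$ more.

Summing, and adding the students in $Y$, gives $\delta(\nu,\mu_q)\le4|Y|+6\Lambda I|Y|+2\Lambda J$. ∎
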